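# Sparse Generalized Eigenvalue Problem: Sharp Error Bounds from Weak Initialization via Restarted Rayleigh Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse generalized eigenvalue problem (GEP) underlies sparse canonical correlation analysis, discriminant analysis and sufficient dimension reduction. The guarantees for truncated gradient methods for this problem are local. They also require a working sparsity that exceeds the true one by powers of the condition number and of the inverse eigengap, and these powers reappear in the error. We propose a two-stage first-order method, restarted Rayleigh flow, that works at the true sparsity. It converges linearly to an error that is optimal in the worst case up to an absolute constant, for every condition number and every eigengap. The guarantee extends to approximately sparse eigenvectors. With independent observations, the correlation between the starting vector and the target need only be of the order of the statistical rate. It follows that the optimal rate is attained in polynomial time with no initial estimator once the sample size is of order $s^2\log d$, and in time $d^{O(p)}\mathrm{poly}(n)$ once it is of order $(s^2/p)\log d$.

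## 1 Introduction

Many methods of multivariate analysis look for a direction that maximizes a ratio of two quadratic forms. Let $A\in\mathbb R^{d\times d}$ be symmetric and $B\in\mathbb R^{d\times d}$ positive definite, with generalized eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. The target is the leading generalized eigenvector,
$$Av^*=\lambda_1Bv^*,\qquad \|v^*\|_2=1 .$$
We observe symmetric matrices $\hat A=A+E_A$ and $\hat B=B+E_B$, usually computed from $n\ll d$ observations. We suppose that $v^*$ has $s$ nonzero entries, or is close to such a vector.

Tan, Wang, Liu and Zhang (2018) introduced the truncated Rayleigh flow method (Rifle) for this problem and proved that it converges linearly. Write $\kappa$ for the condition number of $B$ and $\Delta=\lambda_1-\lambda_2$ for the eigengap, and scale so that $\lambda_1=1$. Their theorem has three limitations.

1. The cosine between the initial vector and $v^*$ must be $1-O(\Delta/\kappa)$.
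2. The iterates must keep at least of order $s\kappa^4/\Delta^2$ coordinates. The noise is measured at this enlarged sparsity and is then multiplied by $\kappa^2/\Delta$. The resulting rate is optimal only when $\kappa$ and $\Delta$ are treated as constants.
3. The eigenvector must be exactly sparse. Approximate sparsity is left there as an open problem.

In this paper we remove all three limitations with a different algorithm. Its second stage truncates the gradient, and confines the iterates to a small ball around a sparse center whose radius is halved at each restart. Its first stage runs the same routine over a grid of trial eigenvalues, using the starting vector only to fix a normalization.

We briefly describe the result for an $s$-sparse $v^*$. Let
$$\mu=\Delta\,\lambda_{\min}(B),\qquad E=E_A-\lambda_1E_B,\qquad \rho(Z,m)=\sup_{\|x\|_2=1,\ \|x\|_0\le m}|x^TZx| .$$
The iterates $v_t$ are $s$-sparse and satisfy
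$$\min_\pm\|v_t\pm v^*\|_2\le\underbrace{2^{-t}}_{\text{optimization error}}+\underbrace{C\,\rho(E,2s)/\mu}_{\text{statistical error}},\tag{1}$$
where $C$ is an absolute constant (Theorem 1). In the worst case no estimator improves the second term by more than a constant factor (Proposition 1). The bound holds for arbitrary perturbations, provided that the squared cosine between the starting vector and $v^*$ exceeds a constant multiple of the noise-to-gap ratio.

For averages of independent observations with noise scale $\sigma$, the statistical error is at most of order
$$\varepsilon_*=\frac\sigma\mu\sqrt{\frac{s\log d}{n}} .$$
In this case a starting cosine of $C\varepsilon_*$ suffices (Theorem 2). Some coordinate vector always has cosine at least $s^{-1/2}$, so no initial estimator is needed when $n\ge C(\sigma/\mu)^2s^2\log d$.

Several of our tools are standard. The inner routine is the method of Frank and Wolfe (1956), analyzed as in Jaggi (2013), on a ball of the $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Restarts on shrinking balls come from convex sparse recovery (Agarwal et al., 2012; Juditsky et al., 2023). Theorem 2 uses the exponentiated gradient update of Kivinen and Warmuth (1997). Our contribution is to make these tools work for a nonconvex ratio with an unknown eigenvalue, from a weak start, with no loss in $\kappa$ or $\Delta$. The condition number is removed by Lemma 1, which shows that $B$ is comparable to a multiple of the identity up to a multiple of $\lambda_1B-A$.

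**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{dist}(x,y)=\min_\pm\|x\pm y\|$, and $\langle X,Z\rangle=\mathrm{tr}(XZ)$. The sum and the maximum of the absolute entries of $Z$ are $\|Z\|_{1,1}$ and $\|Z\|_{\infty,\infty}$. The sample Rayleigh quotient is $\hat R(x)=x^T\hat Ax/x^T\hat Bx$. The letters $c,C$ denote positive absolute constants.

The vector $x_{[k]}$ keeps the $k$ entries of $x$ of largest magnitude and sets the rest to zero. The $k$-support norm $N(x)$ is the norm whose unit ball is the convex hull of the $k$-sparse unit vectors. Its dual norm is $\|x_{[k]}\|$. For symmetric $Z$,
$$\max\Big\{\|x\|,\frac{\|x\|_1}{\sqrt k}\Big\}\le N(x)\le\|x\|+\frac{\|x\|_1}{\sqrt k},\qquad |x^TZy|\le\rho(Z,2k)N(x)N(y).\tag{2}$$
The upper bound on $N$ follows by splitting the sorted entries into blocks of size $k$. The other bounds follow by convexity from the case of $k$-sparse vectors. Also, $N(x)=\|x\|$ if $x$ is $k$-sparse, and $N(x)\le\sqrt2\|x\|$ if $x$ is $2k$-sparse.

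## 2 Sparse Generalized Eigenvalue Problem and Its Applications

We describe three special cases together with the closest earlier work.

**Example 1. Sparse principal component analysis (PCA):** Here $\hat A$ is a sample covariance matrix and $\hat B=B=I$.

The minimax rate is given by Vu and Lei (2013). Yuan and Zhang (2013) proved local convergence of the truncated power method. For a general covariance, global guarantees were obtained through semidefinite relaxation (d'Aspremont et al., 2007; Vu et al., 2013; Wang et al., 2014). Kumar et al. (2026) avoid the relaxation by restarting the truncated power method from every coordinate vector and selecting by Rayleigh quotient, a device that we adopt. At constant eigengap and accuracy they use of order $s^2\log s\log d$ observations. Trade-offs between running time and sample size are known for the spiked model and its perturbations (Holtzman et al., 2020; d'Orsi et al., 2020; Ding et al., 2024). All of these results concern $B=I$.

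**Example 2. Sparse canonical correlation analysis (CCA):** Given centered observations $(X_i,Y_i)$, the matrices $\hat A$ and $\hat B$ are the averages of
$$A_i=\begin{pmatrix}0&X_iY_i^T\\ Y_iX_i^T&0\end{pmatrix},\qquad B_i=\begin{pmatrix}X_iX_i^T&0\\0&Y_iY_i^T\end{pmatrix}.$$

Gao, Ma and Zhou (2017) attain the optimal rate when the cross-covariance has exactly low rank. Gao and Ma (2023) allow a general spectrum and several eigenvectors, using thresholded gradient descent started from a convex relaxation. Their convergence theorem is local and requires a working sparsity at least of order $s\kappa^2\lambda_1^2/\Delta^2$.

**Example 3. Sparse discriminant analysis and sliced inverse regression:** Here $A$ is the covariance of the class or slice means, and $B$ is the within-class or total covariance.

These models motivate the deterministic treatment of general pairs by Tan et al. (2018). In that generality, Cai and Li (2020) proposed a truncated Rayleigh–Ritz method, and Cai, Fang and Li (2021) proved perturbation bounds for the solution of the nonconvex sparse problem. To our knowledge, no polynomial-time method has been shown to satisfy (1) with an absolute constant for general pairs, even from a good initial vector.

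## 3 Methodology and Algorithm

Section 3.1 presents the method. Section 3.2 gives two alternatives to its first stage. Throughout, $k\in\{1,\dots,d\}$ is the working sparsity, and we are given bounds
$$\Lambda\ge\max\{|\lambda_1|,|\lambda_2|\},\qquad L\ge\|A\|+\Lambda\|B\| .$$

### 3.1 Restarted Rayleigh Flow

For a trial eigenvalue $\tau$, a unit vector $w$ and a level $\alpha\in(0,1]$, define
$$f_\tau(x)=x^T(\tau\hat B-\hat A)x,\qquad f_{\tau,w}(x)=f_\tau(x)+L(w^Tx-\alpha)^2 .$$
If there is no noise and $\tau=\lambda_1$, then $f_\tau$ is convex and vanishes exactly on the multiples of $v^*$. The penalty in $f_{\tau,w}$ selects a nonzero multiple whenever $w^Tv^*\neq0$. With noise, both functions may be nonconvex. We apply the following routine to them.

> **Algorithm 1: $\mathrm{Flow}(f,u,r)$**
>
> Set $x_0=u$. For $j=0,\dots,J-1$:
> 1. $g\leftarrow(\nabla f(x_j))_{[k]}$.
> 2. $a_j\leftarrow u-rg/\|g\|$, with $a_j=u$ if $g=0$.
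> 3. $x_{j+1}\leftarrow x_j+\frac{2}{j+2}(a_j-x_j)$.
>
> **Output:** $x_J$.

The point $a_j$ minimizes $\nabla f(x_j)^Ta$ over the ball $\{a:N(a-u)\le r\}$, and all iterates stay in this ball.

> **Algorithm 2: Restarted Rayleigh Flow**
>
> **Input:** $\hat A,\hat B$, a finite set $\mathcal W$ of unit starting vectors, and $k,\alpha,\Lambda,L,J$.
>
> **Stage 1.** For each $w\in\mathcal W$ and each $\tau\in\mathcal G=\{j\Lambda/J:j=-J,\dots,J\}$, compute the candidate $\mathrm{Flow}(f_{\tau,w},0,2)$. Retain the candidates of norm at least $\alpha/2$. Let $z_0$ maximize $\hat R$ among them, and set $\tau_0=\hat R(z_0)$.
>
> **Stage 2.** For $t=0,1,\dots$, with $r_t=10^{-5}\cdot2^{-t}$:
> 1. $v_t\leftarrow(z_t)_{[k]}/\|(z_t)_{[k]}\|$.
> 2. $z_{t+1}\leftarrow\mathrm{Flow}(f_{\tau_t},v_t,r_t)$.
> 3. $\tau_{t+1}\leftarrow\hat R(z_{t+1})$.
>
> **Output:** $v_t$.

Each $a_j$ is $2k$-sparse, so $\hat Ax_j$ and $\hat Bx_j$ can be updated in $O(kd)$ operations per step. Stage 1 costs $O(|\mathcal W|J^2kd)$, and each round of Stage 2 costs $O(Jkd)$. The set $\mathcal W$ may consist of a single vector.

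### 3.2 Two Alternatives for the First Stage

Suppose that $\hat A$ and $\hat B$ are averages of observed matrices $A_i$ and $B_i$. We may then generate the candidates for each pair $(w,\tau)$ by one pass through the data.

> **Algorithm 3: Exponentiated Rayleigh Flow**
>
> **Input:** $w,\tau,\alpha$, a noise scale $\sigma$ and a step size $\eta$.
>
> Let $\pi_1$ be uniform on $\mathcal A=\{\pm2\sqrt k\,e_j:1\le j\le d\}$. For $i=1,\dots,n$:
> 1. $x_i\leftarrow\sum_{a\in\mathcal A}\pi_i(a)\,a$.
> 2. $g_i\leftarrow(\tau B_i-A_i)x_i+\sigma(w^Tx_i-\alpha)w$.
> 3. $\pi_{i+1}(a)\propto\pi_i(a)\exp(-\eta\,g_i^Ta)$.
>
> **Output:** the candidates $x_1,\dots,x_n$.

Retention, selection and Stage 2 are unchanged and reuse the same data. This version of Stage 1 costs $O(|\mathcal W|Jnd^2)$.

If only $(\hat A,\hat B)$ is available and there is no starting vector, we may solve the following variant of the relaxation of d'Aspremont et al. (2007):
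$$\text{maximize }\langle\hat A,P\rangle\quad\text{subject to}\quad\langle\hat B,P\rangle=1,\quad P\succeq0,\quad\|P\|_{1,1}\le4k\,\mathrm{tr}(P).\tag{3}$$
We then let $\tau_0$ be the optimal value and $z_0$ a leading eigenvector of a solution.

## 4 Theoretical Results

Our bounds involve three quantities:
$$\epsilon=\rho(E,2k)+\Delta\,\rho(E_B,2k),\qquad \xi=\|(Ev^*)_{[k]}\|,\qquad \omega=N(v^*-v^*_{[k]}).$$
The first is the size of the noise on sparse vectors. The second is the sparse norm of the residual $Ev^*=(\hat A-\lambda_1\hat B)v^*$. The third is the distance from sparsity, and it vanishes if $v^*$ is $k$-sparse. Note that $N(v^*)\le1+\omega$, so (2) gives $\xi\le(1+\omega)\rho(E,2k)$.

**Assumption 1.** Some $w\in\mathcal W$ satisfies $|w^Tv^*|\ge\alpha$, and $\omega\le c$ for a sufficiently small absolute constant $c$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds and that*
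$$\epsilon\le c\,\alpha^2\mu,\qquad J\ge\frac{CL}{\alpha^2\mu}.$$
*Then Algorithm 2 is well defined, and for every $t\ge0$,*
$$\mathrm{dist}(v_t,v^*)\le2^{-t}+C\Big(\frac\xi\mu+\omega\Big).\tag{4}$$
*In Stage 2 it is enough to take $J\ge CL/\mu$.*

For an $s$-sparse $v^*$, the choice $k=s$ gives (1). The bounds $\Lambda$ and $L$ affect only the running time. The next proposition shows that the statistical error cannot be improved.

**Proposition 1.** *Fix $d\ge3$, $k\ge2$, $\lambda_1>\lambda_2$, the extreme eigenvalues of $B$, and $0<\varepsilon\le\mu/2$. There are two pairs $(A,B)$ with these parameters and 2-sparse leading eigenvectors, and one observation $(\hat A,\hat B)$ with $\xi=\epsilon=\varepsilon$ under both pairs. Every estimator has error at least $\varepsilon/\mu$ under one of them.*

We now compare with Theorem 1 and Corollary 1 of Tan et al. (2018). Take generalized eigenvalues in $[0,1]$ with $\lambda_1=1$, and a Crawford number of order $\lambda_{\min}(B)$. Let the noise at sparsity $m$ be of order $\sigma\sqrt{m\log d/n}$. Their contraction factor $\nu$ satisfies
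$$\nu^2\ge\big(1+2\sqrt{s/k}\big)\big(1-\Delta/(8\kappa^2)\big),$$
and their error bound is proportional to $1/(1-\nu)$ times the noise at sparsity $2k+s$. The two guarantees therefore compare as follows, up to absolute constants.

| | Rifle | This paper |
|---|---|---|
| Working sparsity | $s\kappa^4/\Delta^2$ | $s$ |
| Statistical error | $(\kappa^4/\Delta^2)\,\varepsilon_*$ | $\varepsilon_*$ |
| Steps to halve the optimization error | $\kappa^2/\Delta$ | $\kappa/\Delta$ |
| Initial cosine | $1-O(\Delta/\kappa)$ | $\sqrt{\varepsilon_*}$ (Theorem 1), $\varepsilon_*$ (Theorem 2) |

The last row requires a change of algorithm. Let $B=\mathrm{diag}(1,\kappa)$, $u_\pm=(1,\pm\kappa^{-1/2})^T$ and $A=B+Bu_+u_+^TB$. The generalized eigenvectors are $u_+$ and $u_-$, with eigenvalues 3 and 1. Without noise and with $k=2$, the direction $u_-$ is a fixed point of Rifle, although its cosine with $u_+$ is $(\kappa-1)/(\kappa+1)$.

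### 4.1 Theoretical Results for the Initialization

Theorem 1 asks for $\alpha^2$ to exceed the noise-to-gap ratio. With independent observations, it is enough that $\alpha$ does. Let $\|Y\|_{\psi_1}=\inf\{K>0:\mathbb Ee^{|Y|/K}\le2\}$.

**Assumption 2.** We have $(\hat A,\hat B)=n^{-1}\sum_{i=1}^n(A_i,B_i)$ for independent pairs of symmetric matrices with mean $(A,B)$. For all unit vectors $x,y$,
$$\|x^TA_iy\|_{\psi_1}\le\sigma/2,\qquad\Lambda\|x^TB_iy\|_{\psi_1}\le\sigma/2 .$$

Under Assumption 2 we may take $L=\sigma$. Define the residual scale
$$\sigma_0=\max_i\sup_{\|x\|=1}\|x^T(A_i-\lambda_1B_i)v^*\|_{\psi_1}\le\sigma .$$
Fix $\delta\in(0,1/3)$ and put $D=\log(2d/\delta)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal W$ is nonrandom, and that*
$$\alpha\ge C\,\frac\sigma\mu\sqrt{\frac{kD}n},\qquad J\ge\frac{C\sigma}{\alpha^2\mu}.\tag{5}$$
*Generate the candidates by Algorithm 3 with $\eta=(\alpha\sigma)^{-1}\sqrt{D/(kn)}$. Then with probability at least $1-3\delta$, for all $t\ge0$,*
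$$\mathrm{dist}(v_t,v^*)\le2^{-t}+C\,\frac{\sigma_0}\mu\sqrt{\frac{k\log(ed/k)+\log(1/\delta)}n}+C\omega.\tag{6}$$

For $1\le p\le s$, take the nonzero integer vectors $z$ with $\|z\|_0\le p$ and $\|z\|_1\le2p$, and let $\mathcal W_p$ be the set of their normalizations. Thus $\mathcal W_1$ consists of the signed coordinate vectors.

**Corollary 1.** *Suppose that Assumption 2 holds, that $\|v^*\|_0\le s$, and that*
$$n\ge C\,\frac{\sigma^2}{\mu^2}\cdot\frac{s^2D}{p}.\tag{7}$$
*Take $k=s$, $\mathcal W=\mathcal W_p$, $\alpha=\frac12\sqrt{p/s}$ and $J=n$. Then (6) holds with $\omega=0$, with probability at least $1-3\delta$. Stage 1 takes $O((16d)^pn^2d^2)$ operations.*

Under the planted clique hypothesis, the exponent of $s$ in (7) cannot be lowered by a polynomial-time method, even for Gaussian sparse PCA (Gao, Ma and Zhou, 2017; Brennan and Bresler, 2019). Replacing $\alpha$ by $\alpha^{1-c}$ in the first condition of (5) would lower that exponent. Under the same hypothesis, the power of $\alpha$ in that condition is therefore optimal.

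The relaxation (3) needs neither a starting vector nor independence. It applies to models such as those of Example 3 through entrywise error bounds.

**Proposition 2.** *Suppose that $k(\|E\|_{\infty,\infty}+\Delta\|E_B\|_{\infty,\infty})\le c\mu$, $\omega\le c$ and $J\ge CL/\mu$. Then Stage 2, started from (3), satisfies (4).*

Proposition 1 of Tan et al. (2018) assumes that the matrix of all generalized eigenvectors is row sparse. Proposition 2 restricts only $v^*$.

### 4.2 Applications to Sparse PCA and Sparse CCA

We fix $\delta$ and omit the optimization error.

**Sparse principal component analysis:** Let $X_i\sim N(0,\Sigma)$, where $\Sigma$ has an $s$-sparse leading eigenvector and is otherwise arbitrary. Then $\mu=\Delta$, and we may take $\Lambda\asymp\sigma\asymp\lambda_1$. If $n\ge C(\lambda_1/\Delta)^2s^2\log d$, Corollary 1 with $p=1$ gives the error bound
$$C\,\frac{\lambda_1}{\lambda_1-\lambda_2}\sqrt{\frac{s\log(ed/s)}n}.$$
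For $\lambda_2\ge\lambda_1/2$ this is the minimax rate of Vu and Lei (2013), including its dependence on the gap. The sample size has no factor $\log s$, although our running time is a larger polynomial than that of Kumar et al. (2026).

**Sparse canonical correlation analysis:** Let $(X_i,Y_i)$ be centered Gaussian and write $v^*=(v_x,v_y)$. We may take $\Lambda=1$ and $\sigma\asymp\|B\|$. The residual is
$$(A_i-\lambda_1B_i)v^*=\big(X_i(Y_i^Tv_y-\lambda_1X_i^Tv_x),\ Y_i(X_i^Tv_x-\lambda_1Y_i^Tv_y)\big).$$
Both scalar factors have variance $(1-\lambda_1^2)v^{*T}Bv^*/2$, so $\sigma_0\le C\|B\|\sqrt{1-\lambda_1^2}$. If $n\ge C(\kappa/\Delta)^2s^2\log d$, the error is at most
$$C\,\frac{\kappa\sqrt{1-\lambda_1^2}}{\lambda_1-\lambda_2}\sqrt{\frac{s\log(ed/s)}n}.$$
This requires no initial estimator and no rank condition on the cross-covariance.

**Approximate sparsity:** Suppose that $\sum_j|v_j^*|^q\le R_q$ for some $0<q\le1$. The entries of $v^*-v^*_{[k]}$ are at most $(R_q/k)^{1/q}$ in magnitude, so (2) gives $\omega\le2R_q^{1/q}k^{1/2-1/q}$. Take $k\asymp R_q(n\mu^2/(\sigma^2\log d))^{q/2}$, capped at $d$. Under the conditions of Theorem 2, the error is at most
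$$C\sqrt{R_q}\,\Big(\frac{\sigma^2\log d}{n\mu^2}\Big)^{1/2-q/4},$$
which has the form of the $\ell_q$ rate for sparse PCA.

## 5 Discussion

The leading sparse generalized eigenvector can be computed at its true sparsity, from a weakly correlated start, with an error that is worst-case optimal up to an absolute constant. Our results are theoretical. The constants in the proofs, including the initial radius $r_0$, are very conservative, and we have not studied numerical performance.

Several questions remain. We do not know whether the condition $\epsilon\le c\alpha^2\mu$ can be relaxed to $\epsilon\le c\alpha\mu$ for arbitrary perturbations, since Theorem 2 relies on independence. We also do not treat the data-driven choice of $k$, or eigenspaces of dimension greater than one.

## References

- Agarwal, A., Negahban, S. and Wainwright, M. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*.
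- Argyriou, A., Foygel, R. and Srebro, N. (2012). Sparse prediction with the $k$-support norm. *NeurIPS*.
- Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.
- Cai, Y., Fang, G. and Li, P. (2021). A note on sparse generalized eigenvalue problem. *NeurIPS*.
- Cai, Y. and Li, P. (2020). An inverse-free truncated Rayleigh–Ritz method for sparse generalized eigenvalue problem. *AISTATS*.
- d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.
- Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* 24.
- d'Orsi, T., Kothari, P., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. *FOCS*.
- Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.
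- Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.
- Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. *J. Mach. Learn. Res.* 24.
- Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *COLT*.
- Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- Juditsky, A., Kulunchakov, A. and Tsyntseus, H. (2023). Sparse recovery by reduced variance stochastic approximation. *Inf. Inference* 12.
- Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132.
- Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
- McDonald, A., Pontil, M. and Stamos, D. (2016). Fitting spectral decay with the $k$-support norm. arXiv:1601.00449.
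- Tan, K. M., Wang, Z., Liu, H. and Zhang, T. (2018). Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. *J. R. Stat. Soc. B* 80.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vu, V., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*.
- Vu, V. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
- Wang, Z., Lu, H. and Liu, H. (2014). Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.
- Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* 14.

## A Proof of Theorem 1

Throughout the appendices we write
$$v=v^*,\qquad M=\lambda_1B-A,\qquad b=v^TBv,\qquad\theta=10^{-6},\qquad c_1=\theta/25,\qquad c_0=10^{-14}.$$
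Then $Mv=0$ and $\lambda_1\hat B-\hat A=M-E$. Also $\|M\|\le L$, $\Lambda b\le L$ and $\mu\le\Delta b$. The proof tracks the property
$$N(v_t-v)\le r_t\qquad\text{and}\qquad b\,|\tau_t-\lambda_1|\le\theta\mu r_t.\tag{$I_t$}$$
We show that Stage 1 establishes $(I_0)$, and that Stage 2 preserves $(I_t)$ until the radius reaches the statistical error. We first state four lemmas, which are proved in Appendix C.

**Lemma 1.** *We have $M\succeq\mu(I-vv^T)$, and in particular $\mu\le L$. Moreover, for all $y$,*
$$\tfrac12I-\frac M\mu\preceq\frac Bb\preceq2I+\frac{3M}\mu,\qquad\frac{|v^TBy|}b\le\|y\|+\sqrt{\frac{y^TMy}\mu}.$$

The next lemma controls one call of Algorithm 1.

**Lemma 2.** *Let $f=f_\tau+\varphi$, where $\varphi=0$ or $\varphi(x)=L(w^Tx-\alpha)^2$ with $\|w\|=1$. Let $x^*=\beta v$, with $|\beta|\le1$, satisfy $N(x^*-u)\le r$ and $\varphi(x^*)=0$. Put $\chi=b|\tau-\lambda_1|$, and suppose that $\chi\le\mu/6$, $\epsilon\le\mu/2$ and $\omega\le1$. Then $x=\mathrm{Flow}(f,u,r)$ satisfies*
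$$x^TMx+\varphi(x)\le256\Big[\Big(\frac LJ+\epsilon+\chi\Big)r^2+(\xi+\chi)r+\frac{\chi^2}\mu\Big].$$

Truncation loses only a constant factor.

**Lemma 3.** *If $v^Tx>0$ and $u=x_{[k]}/\|x_{[k]}\|$, then $N(u-v)\le6(\omega+\tan\angle(x,v))$.*

The following lemma justifies selection by Rayleigh quotient. We state it for matrices so that it also covers (3).

**Lemma 4.** *Let $\omega\le c_0$, and let $\mathcal X$ be a compact set of positive semidefinite matrices of trace one. Suppose that*

*(a) $|\langle E,X\rangle|+\Delta|\langle E_B,X\rangle|\le c_0\mu$ for all $X\in\mathcal X$;*

*(b) $\langle M,X_0\rangle\le c_0\mu$ for some $X_0\in\mathcal X$.*

*Then $\langle\hat B,X\rangle>0$ on $\mathcal X$. Let $Z$ maximize $\langle\hat A,X\rangle/\langle\hat B,X\rangle$ over $\mathcal X$, let $\tau_0$ be the maximum, and let $z_0$ be a leading eigenvector of $Z$. Then $(I_0)$ holds, after changing the sign of $v$ if necessary.*

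We now analyze Stage 2.

**Lemma 5.** *If $(I_0)$ holds and $\epsilon+L/J\le c_1\mu$, then Stage 2 is well defined and satisfies (4).*

*Proof.* For every $t$, the vector $z=z_{t+1}$ satisfies $\|z\|\ge1-r_t$ and $N(z)\le1+r_t$. Since $\rho(E_B,2k)\le c_1\lambda_{\min}(B)$, it follows that $z^T\hat Bz>0$. All steps are thus well defined.

Suppose that $(I_t)$ holds and that $\xi/\mu+\omega\le c_1r$, where $r=r_t$. We prove $(I_{t+1})$. Lemma 2, with $x^*=v$ and $\chi\le\theta\mu r$, gives
$$z^TMz\le256(2c_1+\theta r+\theta+\theta^2)\mu r^2\le512\,\theta\mu r^2.\tag{8}$$
Since $N(z-v)\le2r$, we have $v^Tz\ge1-2r$. Lemma 1 and (8) then give $\tan\angle(z,v)\le0.023\,r$. By Lemma 3,
$$N(v_{t+1}-v)\le6(c_1+0.023)r\le r/2 .$$

For the eigenvalue, expand $z=v+(z-v)$ to obtain
$$|z^TEz|\le\xi N(v)+4\xi r+4\epsilon r^2\le(3c_1+4c_1r)\mu r .$$
By Lemma 1 and (8),
$$z^T\hat Bz\ge b\big[\tfrac12(1-r)^2-512\,\theta r^2-c_1(1+r)^2\big]\ge b/3 .$$
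Therefore
$$b|\tau_{t+1}-\lambda_1|=\frac{b\,|z^T(M-E)z|}{z^T\hat Bz}\le3(512\,\theta r+3c_1+4c_1r)\mu r\le\frac{\theta\mu r}2,$$
where we used $r\le10^{-5}$. This proves $(I_{t+1})$.

Let $t_*$ be the first index with $c_1r_{t_*}<\xi/\mu+\omega$, and let $t_*=\infty$ if there is none. For $t\le t_*$, property $(I_t)$ gives $\|v_t-v\|\le r_t\le2^{-t}$.

It remains to consider $t>t_*$. Since each $v_t$ is a $k$-sparse unit vector,
$$\|v_{t+1}-v_t\|\le2\|(z_{t+1})_{[k]}-v_t\|\le4\|z_{t+1}-v_t\|\le4r_t .$$
Summing from $t_*$ gives $\|v_t-v\|\le9r_{t_*}\le(9/c_1)(\xi/\mu+\omega)$. ∎

**Proof of Theorem 1.** Take $c\le c_0/20000$ and $C\ge1/c$. Then $\epsilon$ and $L/J$ are at most $c\alpha^2\mu$, and $\xi\le2c\alpha^2\mu$. Let $\mathcal X$ consist of the matrices $xx^T/\|x\|^2$ for the retained candidates $x$.

A retained candidate has $N(x)\le2$ and $\|x\|\ge\alpha/2$. By (2), the left side of condition (a) in Lemma 4 is at most $16\epsilon/\alpha^2\le c_0\mu$.

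For condition (b), choose $w\in\mathcal W$ with $|w^Tv|\ge\alpha$, and $\tau\in\mathcal G$ with $0\le\tau-\lambda_1\le\Lambda/J$. Then $\chi\le L/J$. The vector $x^*=\alpha v/(w^Tv)$ has $\|x^*\|\le1$, $N(x^*)\le2$ and $w^Tx^*=\alpha$. By Lemma 2 with $u=0$ and $r=2$, the candidate for $(w,\tau)$ satisfies
$$x^TMx+L(w^Tx-\alpha)^2\le256(12+6+1)\,c\alpha^2\mu\le c_0\alpha^2\mu/4 .$$
Since $L\ge\mu$, this gives $\|x\|\ge w^Tx\ge\alpha/2$. The candidate is thus retained, and $x^TMx\le c_0\mu\|x\|^2$. Lemma 4 yields $(I_0)$, and Lemma 5 completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 1

We use the following standard concentration bounds, proved in Appendix C.

**Lemma 6.** *Under Assumption 2, let $m\ge k$ be an integer with $n\ge mD$. Each of the following holds with probability at least $1-\delta$:*
$$\rho(E,2m)+\Delta\rho(E_B,2m)\le C\sigma\sqrt{\frac{mD}n},\qquad\xi\le C\sigma_0\sqrt{\frac{k\log(ed/k)+\log(1/\delta)}n}.$$

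**Proof of Theorem 2.** Put $\zeta=(\sigma/\alpha)\sqrt{kD/n}$, so that
$$\eta k\sigma^2=\zeta,\qquad D/(\eta n)=\alpha^2\zeta .$$
By (5), we have $\zeta\le c\mu$ and $\sigma/J\le c\alpha^2\mu$, where $c$ can be made as small as we wish. Recall that $\mu\le L=\sigma$. Choose $w$, $\tau$ and $x^*$ as in the proof of Theorem 1. These are nonrandom. Consider the corresponding run of Algorithm 3.

**A supermartingale:** By (2), $\|x^*\|_1\le2\sqrt k$. Hence $x^*$ is the mean of some distribution $\pi^*$ on $\mathcal A$. Let $\Phi_i=\mathrm{KL}(\pi^*\,\|\,\pi_i)$, so that $\Phi_i\ge0$ and $\Phi_1\le\log(2d)$. The update rule gives
$$e^{\Phi_{i+1}-\Phi_i}=\sum_{a\in\mathcal A}\pi_i(a)e^{-\eta Y_a},\qquad Y_a=g_i^T(a-x^*).$$

Let $\mathbb E_i$ denote expectation given the first $i-1$ observations, which determine $\pi_i$ and $x_i$. Since $\|a-x^*\|\le3\sqrt k$, the conditional $\psi_1$ norm of $Y_a$ is at most
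$$3\sqrt k\,\sigma\|x_i\|+\frac{3\sqrt k\,\sigma(\|x_i\|+\alpha)}{\log2}\le K_i:=8\sqrt k\,\sigma(\|x_i\|+\alpha).$$
Since $\|x_i\|\le2\sqrt k$, we have $\eta K_i\le24\zeta/\sigma\le1$. Expanding the exponential, and using $\sum_{j\ge1}\mathbb E_i|Y_a|^j/(j!K_i^j)\le1$, we obtain
$$\mathbb E_ie^{-\eta Y_a}\le1-\eta\,\mathbb E_iY_a+\eta^2K_i^2 .$$
Put $G_i=(\mathbb E_ig_i)^T(x_i-x^*)$. Averaging over $\pi_i$ gives
$$\mathbb E_i\,e^{\Phi_{i+1}-\Phi_i}\le\exp(-\eta G_i+\eta^2K_i^2).$$
Hence $\exp\{\Phi_{n+1}-\Phi_1+\sum_i(\eta G_i-\eta^2K_i^2)\}$ has expectation at most one. By Markov's inequality, $\sum_i(\eta G_i-\eta^2K_i^2)\le D$ with probability at least $1-\delta$. On this event some index $i$ satisfies
$$G_i\le\frac D{\eta n}+\eta K_i^2\le65\,\zeta(\|x_i\|+\alpha)^2.\tag{9}$$

**A good candidate:** We have $Mx^*=0$ and $w^Tx^*=\alpha$. Also $(x-x^*)^TBx\ge-x^{*T}Bx^*/4\ge-b/4$ for every $x$. Since $0\le b(\tau-\lambda_1)\le\sigma/J$,
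$$G_i\ge x_i^TMx_i+\sigma(w^Tx_i-\alpha)^2-\frac\sigma{4J}.$$
Combining this with (9) yields
$$x_i^TMx_i+\sigma(w^Tx_i-\alpha)^2\le66\,c\mu(\|x_i\|+\alpha)^2 .$$
If $\|x_i\|<\alpha/2$, the left side is at least $\mu\alpha^2/4$ and the right side is at most $149\,c\mu\alpha^2$. This is impossible for small $c$. So $x_i$ is retained, and $x_i^TMx_i\le594\,c\mu\|x_i\|^2$. This gives condition (b) of Lemma 4.

**Noise on the candidates:** Every retained candidate, from any run, satisfies $\|x\|_1\le2\sqrt k\le(4\sqrt k/\alpha)\|x\|$. Let $m=\lceil k/\alpha^2\rceil$, and note that $n\ge mD$ by (5). Applying (2) with $m$ in place of $k$ shows that the $m$-support norm of $x$ is at most $5\|x\|$. On the first event of Lemma 6, therefore,
$$|x^TEx|+\Delta|x^TE_Bx|\le C\zeta\|x\|^2\qquad\text{and}\qquad\epsilon\le C\zeta .$$
For small $c$, these bounds give condition (a) of Lemma 4 and $\epsilon+L/J\le c_1\mu$. Lemmas 4 and 5 now give (4). The second bound of Lemma 6 turns (4) into (6). ∎

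**Proof of Corollary 1.** Let $y=\sqrt p\,v_{[p]}/\|v_{[p]}\|$ and $z_j=\mathrm{sign}(y_j)\lceil|y_j|\rceil$. Then $\|z\|_0\le p$, $\|z\|_1\le2p$, $\|z\|\le2\sqrt p$ and $z^Ty\ge p$. Hence $z/\|z\|\in\mathcal W_p$, and
$$\frac{z^Tv}{\|z\|}\ge\tfrac12\|v_{[p]}\|\ge\tfrac12\sqrt{p/s}.$$
Assumption 1 thus holds. Condition (7) implies both parts of (5) with $J=n$. Finally, $|\mathcal W_p|\le\binom dp2^p\binom{3p}p\le(16d)^p$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Write $y=\beta v+h$ with $\beta=v^TBy/b$, so that $v^TBh=0$. Expanding $h$ in the remaining generalized eigenvectors gives
$$y^TMy=h^TMh\ge\Delta\,h^TBh\ge\mu\|h\|^2 .$$
The first claim follows because $\|h\|$ is at least the distance from $y$ to the line spanned by $v$. The bound on $v^TBy$ follows from $|\beta|\le\|y\|+\|h\|$.

Next, $y^TBy/b=\beta^2+h^TBh/b$, where
$$0\le\frac{h^TBh}b\le\frac{y^TMy}{\Delta b}\le\frac{y^TMy}\mu,\qquad\tfrac12\|y\|^2-\|h\|^2\le\beta^2\le2\|y\|^2+2\|h\|^2 .$$
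Together with $\|h\|^2\le y^TMy/\mu$, these give both bounds on $B/b$. ∎

### C.2 Proof of Lemma 2

Write
$$H=\tau\hat B-\hat A=M+(\tau-\lambda_1)B+F,\qquad F=-E+(\tau-\lambda_1)E_B .$$
Since $|\tau-\lambda_1|=\chi/b\le\Delta\chi/\mu$ and $\epsilon N(v)\le\mu$, we have
$$\rho(F,2k)\le\epsilon,\qquad|y^TFv|\le(\xi+\chi)N(y).\tag{10}$$
Put $\vartheta=4(2\chi+\epsilon)r^2$, and note that $\vartheta\le4Lr^2$. If $N(y)\le2r$, then Lemma 1, (10) and $\chi\le\mu/6$ give
$$|y^T(H-M)y|\le\chi\Big(2\|y\|^2+\frac{3\,y^TMy}\mu\Big)+\epsilon N(y)^2\le\tfrac12y^TMy+\vartheta.\tag{11}$$

**Upper bound for $f(x)-f(x^*)$:** We have $f(x'+y)=f(x')+\nabla f(x')^Ty+Q(y)$, where $Q(y)$ is either $y^THy$ or $y^THy+L(w^Ty)^2$. By (11), $-\vartheta\le Q(y)\le16Lr^2$ whenever $N(y)\le2r$.

Let $D_j=f(x_j)-f(x^*)-\vartheta$. The choice of $a_j$ gives
$$\nabla f(x_j)^T(a_j-x_j)\le\nabla f(x_j)^T(x^*-x_j)=f(x^*)-f(x_j)-Q(x^*-x_j)\le-D_j .$$
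Consequently,
$$D_{j+1}\le\frac j{j+2}D_j+\frac{64Lr^2}{(j+2)^2}.$$
By induction, $D_j\le64Lr^2/(j+2)$ for $j\ge1$. Thus $f(x)-f(x^*)\le64Lr^2/J+\vartheta$.

**Lower bound for $f(x)-f(x^*)$:** Let $y=x-x^*$ and $m=x^TMx=y^TMy$. Then $N(y)\le2r$ and
$$f(x)-f(x^*)=2\beta\,v^THy+y^THy+\varphi(x).$$
By (11), $y^THy\ge m/2-\vartheta$. By Lemma 1 and (10),
$$2|v^THy|\le2\chi\big(2r+\sqrt{m/\mu}\big)+4r(\xi+\chi)\le\frac m4+\frac{4\chi^2}\mu+4r(\xi+2\chi).$$

**Combining the results:** We obtain
$$\frac m4+\varphi(x)\le\frac{64Lr^2}J+2\vartheta+4r(\xi+2\chi)+\frac{4\chi^2}\mu .$$
Multiplying by four and using $\varphi\ge0$ proves the lemma. ∎

### C.3 Proof of Lemma 3

Rescale so that $x=v+h$ with $v^Th=0$. Then $\|h\|=\tan\angle(x,v)$. Since $x_{[k]}$ is a nearest $k$-sparse vector to $x$,
$$\|x_{[k]}-x\|\le\|v_{[k]}-x\|\le\omega+\|h\| .$$
Hence $\|u-v\|\le2\|x_{[k]}-v\|\le2\omega+4\|h\|$. The vector $u-v_{[k]}$ is $2k$-sparse, so
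$$N(u-v)\le\sqrt2\,\|u-v_{[k]}\|+\omega\le\sqrt2\,(3\omega+4\|h\|)+\omega\le6(\omega+\|h\|).\qquad∎$$

### C.4 Proof of Lemma 4

Condition (a) gives $|\langle E_B,X\rangle|\le c_0\lambda_{\min}(B)\le c_0b$ on $\mathcal X$. In particular $\langle\hat B,X\rangle>0$. By Lemma 1 and (b), $\langle\hat B,X_0\rangle\ge b(\frac12-2c_0)\ge b/3$. Therefore
$$\lambda_1-\tau_0\le\frac{\langle M-E,X_0\rangle}{\langle\hat B,X_0\rangle}\le\frac{6c_0\mu}b .$$
Let $a=\langle M,Z\rangle/\mu\ge0$. The upper bound on $B$ in Lemma 1 gives
$$(a-c_0)\mu\le\langle M-E,Z\rangle=(\lambda_1-\tau_0)\langle\hat B,Z\rangle\le6c_0\mu(2+3a+c_0),$$
so $a\le14c_0$. Lemma 1 now gives $\langle\hat B,Z\rangle\ge b/3$, and hence
$$\tau_0-\lambda_1=\frac{\langle E-M,Z\rangle}{\langle\hat B,Z\rangle}\le\frac{3c_0\mu}b .$$
Thus $b|\tau_0-\lambda_1|\le6c_0\mu\le\theta\mu r_0$.

By Lemma 1, $\langle I-vv^T,Z\rangle\le a$. Hence $\lambda_{\max}(Z)\ge v^TZv\ge1-a$, and $(1-a)\sin^2\angle(z_0,v)\le a$. Choose the sign of $v$ so that $v^Tz_0>0$. Then $\tan\angle(z_0,v)\le4\sqrt{c_0}$, and Lemma 3 gives $N(v_0-v)\le6(c_0+4\sqrt{c_0})\le r_0$. ∎

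### C.5 Proof of Lemma 6

We use Bernstein's inequality (Vershynin, 2018, Section 2.8). An average of $n$ independent variables with $\psi_1$ norms at most $K$ differs from its mean by more than $CK(\sqrt{u/n}+u/n)$ with probability at most $2e^{-u}$.

Take a $1/4$-net of size at most $9^j$ on the unit sphere of each $j$-dimensional coordinate subspace. The union of these nets has at most $(9ed/j)^j$ points. The largest absolute value of a linear or quadratic form over $j$-sparse unit vectors is at most twice its largest absolute value over this union.

Apply Bernstein's inequality with $u=j\log(9ed/j)+\log(4/\delta)$, and take a union bound. For the first claim, use the forms $x^TEx$ and $\Delta x^TE_Bx$, with $j=\min\{2m,d\}$ and $K=\sigma$. This value of $K$ is valid because $\Delta\le2\Lambda$. For the second claim, use $x^TEv$, with $j=k$ and $K=\sigma_0$. In both cases $u\le CmD\le Cn$, so $u/n\le C\sqrt{u/n}$. ∎

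## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\beta\le\beta'$ be the prescribed extreme eigenvalues, and let $B=\mathrm{diag}(\beta,\beta,\beta',\dots,\beta')$. Choose $\phi\in(0,\pi/4]$ with $\mu\sin\phi\cos\phi=\varepsilon$, and set
$$v_\pm=(\cos\phi,\pm\sin\phi,0,\dots,0)^T,\qquad A_\pm=\lambda_2B+\mu v_\pm v_\pm^T .$$
The pair $(A_\pm,B)$ has generalized eigenvalues $\lambda_1,\lambda_2,\dots,\lambda_2$ and leading eigenvector $v_\pm$.

Take $\hat A=(A_++A_-)/2$ and $\hat B=B$. Then $E=\mp\varepsilon(e_1e_2^T+e_2e_1^T)$, so $\xi=\epsilon=\varepsilon$ under both pairs. Since $\mathrm{dist}(v_+,v_-)=2\sin\phi\ge2\varepsilon/\mu$, the claim follows from the triangle inequality. ∎

**Proof of Proposition 2.** Let $\mathcal X=\{X\succeq0:\mathrm{tr}(X)=1,\ \|X\|_{1,1}\le4k\}$. By Hölder's inequality, condition (a) of Lemma 4 holds when $4c\le c_0$. Since $\|v\|_1\le\sqrt k\,N(v)\le2\sqrt k$, condition (b) holds with $X_0=vv^T$.

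The map $X\mapsto X/\langle\hat B,X\rangle$ is then a bijection from $\mathcal X$ onto the feasible set of (3). Solving (3) is therefore the maximization in Lemma 4, and $(I_0)$ holds. Finally,
$$\epsilon\le2k(\|E\|_{\infty,\infty}+\Delta\|E_B\|_{\infty,\infty})\le2c\mu,$$
so Lemma 5 applies. ∎
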